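# A Natural Indirect Adaptive Controller with Near-Minimum Delay for a Satellite-Mounted Manipulator with Saturating Actuators

Claude

*Autonomous unpublished manuscript*

**Abstract.** A satellite with a robotic arm must follow a reference that its saturating, degraded actuators may be unable to execute. Inertial parameters and actuator efficiencies are unknown constants in a known compact set. The reference is known in advance and has bounded velocity, acceleration and jerk, but it need not be feasible or exciting. A natural indirect adaptive controller with high adaptation gain is combined with a governor that changes the timing of the reference. From every initial state, and under small perturbations, the system enters a prescribed tube around the retimed reference and never leaves it. Its arrival time at each point $S$ of the path is compared with the best possible for known parameters, under the same limits on retiming. With constant gains, it is optimal up to a factor arbitrarily close to one and an additive constant. Without perturbations, and with an adaptation gain that grows without bound, the excess is $O(\log S)$ and every strictly feasible reference is eventually tracked with no delay. The inertial estimates remain physically consistent.

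## I. Introduction

A Space Manipulator System (SMS) often handles an object of poorly known inertia with actuators that have lost part of their authority [1]. Either effect can turn a planned motion into one that cannot be executed. Near another spacecraft, the appropriate response is to stay on the planned path and lose as little time as possible.

The starting point of this work is the indirect adaptive controller of Giordano, Cenedese and Serrani [2]. It combines an adaptive observer with the natural adaptation law of [3], which preserves physical consistency [4]. Assuming that trajectories exist for all time and that the mismatch between applied and commanded inputs is bounded, Propositions 1–3 of [2] bound the asymptotic tracking error by the asymptotic mismatch. Under saturation, however, that mismatch is generated by the loop itself. The result does not say when it is bounded or small.

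Recent designs give ultimate boundedness with geometric adaptation [5], or exponential convergence under interval excitation [6], for unconstrained inputs. Tracking controllers with bounded inputs [7]–[10] require enough authority for the reference. For a known model, the fastest timing of a path is classical [11]–[13], and it can be adjusted online [14], [15]. Robust versions [16], [17] reserve authority for a fixed uncertainty, and iterative learning [18] improves the timing by repeating a path.

The question addressed here is whether an unknown system can approach its own minimum time in a single pass, without leaving the path. No earlier guarantee of this kind is known to the author. Theorem 1 provides one, and strengthens [2] in three ways:

- Global existence and boundedness under saturation are proved, with no feasibility assumption.
- After an initial approach, the error from the retimed reference obeys a prescribed bound at all times. Saturation no longer enters the asymptotic bound.
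- The delay is nearly the least possible, and it disappears when the reference is feasible with a small margin.

In exchange, the reference must be previewed, the adaptation gain must be high, and perturbations other than saturation must be small.

The observer and the error variables are those of [2]. The update law has one extra term, which steers the estimate toward models able to execute the desired motion; identifier corrections were used in [19] to keep an estimated model controllable. Slowing down before tracking is in the spirit of [7]. The governor uses set-membership estimation [20], the principle of exploring only where a prediction is uncertain [21], and a volume argument from cutting-plane methods.

Section II lists the assumptions, and Section III describes the model and the minimum-time benchmark. Section IV develops and analyzes the controller. Section V shows that the benchmark cannot be beaten asymptotically, and Section VI concludes.

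## II. Assumptions and Notation

### A. System and Environmental Assumptions

As in [2], the SMS is a fully actuated chain of $n+1$ rigid bodies with revolute joints, and gravity is neglected. Its configuration is $g=(p,R,q)\in\mathbb R^3\times SO(3)\times\mathbb R^n$. Its velocity is $\nu=(v,\omega,\dot q)\in\mathbb R^N$, where $N=6+n$, $\dot p=Rv$ and $\dot R=R[\omega]_\times$.

**A1.** The inertial parameters $\theta$ and efficiencies $\lambda$ form a constant vector $\pi=(\theta,\lambda)\in\Pi=\Theta\times[\lambda_{\min},1]^N$. Here $\lambda_{\min}>0$ is known, and $\Theta$ is a known compact convex set of physically consistent parameters.

**A2.** The reference $g_{ref}$ is known in advance. Its velocity $\nu_{ref}$ and the first two derivatives of $\nu_{ref}$ are bounded by a known $L$.

**A3.** The signals $g$, $\nu$ and the applied input $u$ are available.

### B. Notation

The *design data* are the kinematics, $\Pi$, $L$, the actuator limits, and the numbers $\varrho,\bar v,\bar a,k,k_o$ introduced below. The letter $c$ denotes positive constants that depend only on these data and may change from line to line. Also, $x_+=\max\{x,0\}$ and $\|f\|_a=\limsup_{t\to\infty}|f(t)|$.

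The error from a desired motion $(g_d,\nu_d)$ is
$$\mathcal E=\operatorname{dist}(g,g_d)+|\nu-\nu_d|,\qquad \operatorname{dist}(g,g_d)=|p-p_d|+\|R-R_d\|+|q-q_d|.$$

The designer chooses a *tolerance*: a nonincreasing function $\epsilon:[0,\infty)\to(0,1/16]$ such that $1/\epsilon$ is 1-Lipschitz. Examples are a constant and $1/(16+t)$. For $\eta\in(0,1]$, set $\mu=\eta\epsilon^2$. Then
$$\mu(t)\le\mu(t')\le(1+t-t')^2\mu(t)\qquad(t'\le t).\tag{1}$$
Throughout, $\eta\le\eta^*$, where $\eta^*>0$ is small enough and depends only on the design data. The constants $c$ do not depend on $\epsilon$ or $\eta$.

## III. System Dynamics

With $\Lambda=\operatorname{diag}(\lambda)$ and an unmeasured disturbance $\tau_e$, the model is
$$M(q,\theta)\dot\nu+C(q,\nu,\theta)\nu=\Lambda u+\tau_e.\tag{2}$$
The matrices $M$ and $C$ are smooth and periodic in $q$ and linear in $\theta$. Moreover, $C$ is linear in $\nu$, and $\dot M=C+C^\top$ for constant $\theta$.

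### A. Actuator Model

Let $\operatorname{sat}$ clip the $i$th component to $[-\bar u_i,\bar u_i]$, and let $|u|_{\mathcal U}=\max_i|u_i|/\bar u_i$. A command $u_c$ produces
$$u=\operatorname{sat}(u_c)+w,$$
where $w$ collects residual effects such as dead zones.

**A4.** The perturbations are measurable, with $|w(t)|\le\mu(t)$ and $|\tau_e(t)|\le\mu(t)$.

### B. Linear Formulation in the Parameters

A subscript $\xi$ denotes evaluation at a parameter $\xi=(\theta_\xi,\lambda_\xi)$. The input that model $\xi$ needs for a desired motion is
$$u_\xi=\Lambda_\xi^{-1}Y_d\theta_\xi,\qquad Y_d\theta_\xi=M_\xi(q_d)\dot\nu_d+C_\xi(q_d,\nu_d)\nu_d.$$
On a time interval $\mathcal T$, define the momentum residual
$$\mathcal R_{\mathcal T}(\xi)=[M_\xi\nu]_{\mathcal T}-\int_{\mathcal T}(C_\xi^\top\nu+\Lambda_\xi u)\,dt,$$
where brackets denote the increment over $\mathcal T$. It is linear in $\xi$, requires no acceleration, and satisfies $\mathcal R_{\mathcal T}(\pi)=\int_{\mathcal T}\tau_e\,dt$.

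The same expression vanishes on $(q_d,\nu_d,u_\xi)$. By subtraction, for $\xi\in\Pi$, $|\nu_d|\le c$ and $\mathcal E\le1$,
$$\Big|\int_{\mathcal T}(u_\xi-u)\,dt\Big|\le c|\mathcal R_{\mathcal T}(\xi)|+c(1+|\mathcal T|)\sup_{\mathcal T}\mathcal E.\tag{3}$$

### C. Geometry of the Parameter Set

Physical consistency means that the $4\times4$ pseudo-inertia matrices $P_0(\theta),\dots,P_n(\theta)$ are positive definite [4]. These matrices depend linearly and bijectively on $\theta$, and their positivity implies $M\succ0$.

Choose $\varrho>0$ so that the closed $\varrho$-neighborhood $\Pi^+$ of $\Pi$ contains only consistent parameters with positive efficiencies. Following [3], let
$$\psi(\xi)=-\sum_{i=0}^n\log\det P_i(\theta_\xi)+\tfrac12|\lambda_\xi|^2,\qquad\Gamma=(\nabla^2\psi(\hat\pi))^{-1},$$
$$D=\psi(\pi)-\psi(\hat\pi)-\nabla\psi(\hat\pi)^\top(\pi-\hat\pi).$$
For an estimate $\hat\pi\in\Pi^+$, one has $0\le D\le c$ and $\dot D=(\hat\pi-\pi)^\top\Gamma^{-1}\dot{\hat\pi}$.

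Let $\mathbf n$ be $\hat\pi$ minus its nearest point in $\Pi$. The standard projection [22] is used in the form
$$\operatorname{Proj}(y)=y-\frac{|\mathbf n|^2}{\varrho^2}\,\frac{(\mathbf n^\top y)_+}{\mathbf n^\top\Gamma\mathbf n}\,\Gamma\mathbf n,$$
with $\operatorname{Proj}(y)=y$ when $\mathbf n=0$. It is continuous. It keeps $\hat\pi$ in $\Pi^+$, since $\mathbf n^\top\operatorname{Proj}(y)\le0$ when $|\mathbf n|\ge\varrho$. Since $(\hat\pi-\pi)^\top\mathbf n\ge0$,
$$(\hat\pi-\pi)^\top\Gamma^{-1}\operatorname{Proj}(y)\le(\hat\pi-\pi)^\top\Gamma^{-1}y.\tag{4}$$

### D. Timing of the Reference

Fix any limits $\bar v\ge2$ and $\bar a>0$. A *timing* is a function $s(t)$ with Lipschitz derivative such that
$$0\le\dot s\le\bar v,\qquad|\ddot s|\le\bar a,\qquad 0\le s(t)\le t.$$
It defines $g_d=g_{ref}(s)$ and $\nu_d=\dot s\,\nu_{ref}(s)$. The first time at which $s=S$ is denoted by $t(S)$, and $r(S)=t(S)-S$ is the *delay*.

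As in [12], a timing is described by its *profile* $b(s)=\dot s^2$, a Lipschitz function with values in $[0,\bar v^2]$ and $b'=2\ddot s$. Then $u_\xi=b'\alpha_\xi+b\beta_\xi$, where
$$\alpha_\xi=\tfrac12\Lambda_\xi^{-1}M_\xi\nu_{ref},\qquad\beta_\xi=\Lambda_\xi^{-1}(M_\xi\nu_{ref}'+C_\xi\nu_{ref})$$
are evaluated along the reference. Both are bounded and Lipschitz in $s$, uniformly on $\Pi$. The *load* of a profile is
$$\ell_\xi[b]=\max\{|b'\alpha_\xi+b\beta_\xi|_{\mathcal U},\ |b'|/(2\bar a)\}.$$
It is a seminorm in $(b,b')$. Bounds on loads are understood almost everywhere.

The least travel time of the true system, with free end speeds, and the benchmark are
$$T(x,y)=\inf\Big\{\int_x^y b^{-1/2}ds:\ \ell_\pi[b]\le1\Big\},\qquad t^*(S)=\sup_{0\le x\le S}\{x+T(x,S)\}.$$
A timing that the unperturbed system executes exactly reaches $x$ no earlier than time $x$. It therefore has $t(S)\ge t^*(S)$, even if $\pi$ is known. Note that $t^*(S)\ge S$ and, by restriction of profiles,
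$$T(x,y)+T(y,S)\le T(x,S)\qquad(x\le y\le S).\tag{5}$$

Choose $K\ge1$ so that $|\beta_\xi|_{\mathcal U}\le K$ and $\ell_\xi[b]\le K|b'|+|\beta_\xi|_{\mathcal U}\,b$ on $\Pi$. Set
$$b_0=\frac1{8K},\qquad\kappa=\frac1{4K\bar v^2},\qquad r_0=1+\frac{\bar v^2}{\kappa b_0^{3/2}}.$$
The constant profile $b_0$ has load at most $1/8$.

A profile $b\ge b_0$ is *slowed at $x$* by replacing it with
$$b_x=b_0+\varsigma(b-b_0),\qquad\varsigma=1-\exp(-\kappa|s-x|).$$
Then $b_x(x)=b_0$, and on any interval
$$\ell_\xi[b_x]\le\max\{\ell_\xi[b],\tfrac12\},\qquad\int(b_x^{-1/2}-b^{-1/2})\,ds\le r_0-1.\tag{6}$$
Indeed, $|\varsigma'|=\kappa(1-\varsigma)$ gives $\ell_\xi[b_x]\le\varsigma\ell_\xi[b]+(1-\varsigma)(\frac18+\frac14)$. The integrand is at most $\frac12b_0^{-3/2}\bar v^2(1-\varsigma)$.

## IV. Indirect Adaptive Controller

Call a desired motion *safe* if $\nu_d$ is Lipschitz, $|\nu_d|$ and $|\dot\nu_d|$ are at most $1+(\bar v^2+\bar a)L$, and
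$$|u_\pi(t)|_{\mathcal U}\le1-\epsilon(t).$$
The observer and controller below track every safe motion. The governor then generates one that is nearly as fast as possible.

Adaptation begins at a time $t_1$, with $(g_d,\nu_d)=(g,\nu)$, $\hat\nu=\nu$ and any $\hat\pi\in\Pi$. Solutions are understood in the sense of Carathéodory.

### A. Adaptive Observer

Let hats denote evaluation at $\hat\pi$, let $e=\nu-\hat\nu$, and fix $k_o>0$. The observer of [2] is
$$\hat M\dot{\hat\nu}+\hat C(q,\nu)\hat\nu=\hat\Lambda u+k_oe.\tag{7}$$
Define a regressor $\Psi$ and a penalty $J$ by
$$\Psi\xi=M_\xi\dot{\hat\nu}+C_\xi(q,\nu)\hat\nu-\Lambda_\xi u,$$
$$J(\xi)=|\Delta(\xi)|^2,\qquad\Delta_i(\xi)=\big(|(Y_d\theta_\xi)_i|-(1-\epsilon(t))\bar u_i\lambda_{\xi,i}\big)_+.$$
The penalty measures the authority that model $\xi$ lacks. It is convex, and continuously differentiable for positive efficiencies. Write $\Delta=\Delta(\hat\pi)$. The update law is
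$$\dot{\hat\pi}=\mu^{-2}\operatorname{Proj}\big(-\Gamma(\Psi^\top e+\nabla J(\hat\pi))\big).\tag{8}$$

**Proposition 1.** *For a safe motion, on the interval of existence,*
$$|e(t)|\le c\mu(t),\qquad\int_{\max\{t_1,t-1\}}^t|\Delta|^2\le c\mu(t)^2.\tag{9}$$
*If $\tau_e\in L^2$, then $e,\Delta\in L^2$.*

*Proof.* Equations (2) and (7) give
$$M\dot e+Ce+k_oe=\Psi(\hat\pi-\pi)+\tau_e.$$
Safety implies $J(\pi)=0$, so convexity gives $\nabla J(\hat\pi)^\top(\hat\pi-\pi)\ge|\Delta|^2$.

Let $V=\frac12e^\top Me+\mu^2D$. Using $\dot M=C+C^\top$, (4) and $\dot\mu\le0$,
$$\dot V\le-\tfrac{k_o}2|e|^2-|\Delta|^2+\tfrac1{2k_o}|\tau_e|^2.\tag{10}$$
Since $D\le c$, it follows that $\dot V\le-V/c+c\mu^2$, with $V(t_1)\le c\mu(t_1)^2$. Comparison and (1) give $V\le c\mu^2$. Integrating (10) over a unit window, or over the whole interval, proves the other claims. ∎

### B. Adaptive Controller

Let $\tilde p=p-p_d$, $\tilde q=q-q_d$ and $\tilde R=R_d^\top R$. Let $\sigma$ be the modified Rodrigues parameters of $\tilde R$, with $\sigma(t_1)=0$. For $k>0$, set
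$$\nu_a=\big(\tilde R^\top v_d-kR^\top\tilde p,\ \ \tilde R^\top\omega_d-k\sigma,\ \ \dot q_d-k\tilde q\big),$$
$$\tilde x=(\tilde p,\sigma,\tilde q),\qquad z=\nu-\nu_a,\qquad\hat z=\hat\nu-\nu_a=z-e.$$
With $z=(z_v,z_\omega,z_q)$, the error kinematics are
$$\dot{\tilde p}=Rz_v-k\tilde p,\qquad\dot\sigma=G(\sigma)(z_\omega-k\sigma),\qquad\dot{\tilde q}=z_q-k\tilde q.\tag{11}$$
Here $G=\frac14[(1-|\sigma|^2)I+2[\sigma]_\times+2\sigma\sigma^\top]$, so that $\sigma^\top G=\frac14(1+|\sigma|^2)\sigma^\top$. Also $\dot{\tilde R}=\tilde R[z_\omega-k\sigma]_\times$. Hence $\dot\nu_a$ is computable without $\dot\nu$.

The command is defined by
$$\hat\Lambda u_c=\hat M(\dot\nu_a-k\hat z)+\hat C\hat\nu-k_oe,\tag{12}$$
and yields
$$\dot{\hat z}=-k\hat z+\hat M^{-1}\hat\Lambda(u-u_c).\tag{13}$$
This gives a conditional bound $\|\hat z\|_a\le c\|u-u_c\|_a$ of the type proved in [2], for any bounded mismatch. The next result controls the mismatch itself.

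**Proposition 2.** *For a safe motion, the solution exists as long as the motion is defined, the signals $\nu,\hat\nu,u_c$ are bounded, and $\mathcal E(t)\le c\mu(t)$. If the motion is defined for all $t\ge t_1$ and $\tau_e\in L^2$, then $\|\mathcal E\|_a\le c\|w\|_a$.*

*Proof.* Let $X=|\tilde x|+|\hat z|+|e|$, so that $X(t_1)=0$. While $X\le1$, the kinematics give $\mathcal E+|\dot\nu_a-\dot\nu_d|\le cX$ and
$$\tfrac d{dt}|\tilde x|\le-\tfrac k4|\tilde x|+|\hat z|+|e|.\tag{14}$$
By (12), there is then a constant $c_1\ge1$ such that
$$|u_c-\hat\Lambda^{-1}Y_d\hat\theta|_{\mathcal U}\le c_1X.$$
The $i$th component of $\hat\Lambda^{-1}Y_d\hat\theta$ has magnitude at most $(1-\epsilon)\bar u_i+\Delta_i/\hat\lambda_i$. Thus, on the maximal initial interval where $c_1X\le\epsilon$,
$$|u-u_c|\le c|\Delta|+|w|.\tag{15}$$

Insert (15) in (13), split the convolution into unit windows, and apply Cauchy–Schwarz, (9) and (1). This gives $|\hat z|\le c\mu$. Then (14) gives $X\le c_2\mu\le c_2\eta\epsilon$ for a constant $c_2$.

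For $\eta^*\le1/(2c_1c_2)$, it follows that $c_1X\le\epsilon/2$. The initial interval is therefore the whole interval of existence, and the bounds exclude finite escape.

If $\tau_e\in L^2$, then $e\in L^2$. Since $\dot e$ is bounded by (2) and (7), $e\to0$. The response of (13) to $\Delta\in L^2$ also vanishes, so (13)–(15) give the last claim. ∎

### C. Timing Governor

**Approach.** Choose $v_0\in(0,1]$ so that $|\nu_d|,|\dot\nu_d|\le v_0$ implies $|u_\xi|_{\mathcal U}\le1/2$ on $\Pi$. Apply $u_c=-k\nu$ until the first time $t_1$ at which $|\nu|\le v_0$, and then switch to (7), (8) and (12).

Starting from the current state, $\nu_d$ is reduced linearly to zero in unit time. The desired motion then travels from rest to rest to $g_{ref}(0)$, along straight lines in $p,q$ and a shortest rotation. It uses a trapezoidal speed law with fixed limits ensuring $|\nu_d|,|\dot\nu_d|\le v_0$, and arrives at a time $t_0$. If the system starts at rest at $g_{ref}(0)$, take $t_0=t_1=0$.

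The interval $[0,1]$ of the path is crossed with $s=b_0(t-t_0)^2/4$, that is, with $b(s)=b_0s$.

**Stored information.** The governor keeps a compact convex set $\mathcal C$ of candidate parameters, initially $\Pi$. For the *cell* $I_j=[j,j+1]$, let
$$W_j(\xi,\zeta)=(2\bar a+\bar v^2)\max_{s\in I_j}\max\{|\alpha_\xi-\alpha_\zeta|_{\mathcal U},|\beta_\xi-\beta_\zeta|_{\mathcal U}\}.$$
This bounds $|\ell_\xi[b]-\ell_\zeta[b]|$ on $I_j$ whenever $|b'|\le2\bar a$. The *width* of $I_j$ is the maximum of $W_j$ on $\mathcal C\times\mathcal C$. The cell is *known* if its width is at most $\epsilon(j)$.

**Legs.** The rest of the path is covered in legs. They join at integers, called *junctions*, where $b=b_0$. At a junction $j$, put $\epsilon_j=\epsilon(j)$. Call a cell *light* if $|\beta_\xi|_{\mathcal U}\le1-3\epsilon_j$ on it for all $\xi\in\mathcal C$. The first applicable rule below determines the next leg $[j,j^+]$.

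1. *Cruise*, if $r(j)\le r_0$, $I_j$ is light, and the previous leg was not a cruise. Let $j^+\le\infty$ index the first later cell that is not light. Define
$$F(x)=1+2\epsilon_j-(1+2\epsilon_j-b_0)\exp(-\kappa x),$$
$$b^y(s)=\min\{F(s-j),\ 1+\epsilon_j,\ 1+\kappa\epsilon_j(y-s)_+\}.$$
Choose $y\ge j$ so that
$$r(j)+\int_j^\infty\big((b^y)^{-1/2}-1\big)ds=0,\tag{16}$$
and use $b(s)=\min\{b^y(s),F(j^+-s)\}$.

2. *Survey*, if $I_j$ is not known. Let $j^+=j+1$ and $h=1/(2\lceil\mu(j)^{-1/2}\rceil)$. Use the triangular wave between $b_0$ and $b_0(1+h)$ with slopes $\pm b_0$. At the end, add to $\mathcal C$ the constraint
$$|\mathcal R_{\mathcal T}(\xi)|\le\mu(j)|\mathcal T|\tag{17}$$
for the time interval $\mathcal T$ of each half period.

3. *Crawl*, if $r(j)<1$. Let $j^+=j+1$ and use $b=b_0$.

4. *Sprint*, otherwise. Let $H$ be the smaller of $j+\lceil1/\epsilon_j\rceil$ and the index of the first later unknown cell. Let $\hat b$ be the pointwise greatest profile on $[j,H]$ satisfying
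$$b\ge b_0,\qquad b(j)=b(H)=b_0,\qquad\ell_\xi[b]\le1-\epsilon_j\quad(\xi\in\mathcal C).\tag{18}$$
If its delay stays positive on $[j,H)$, use it with $j^+=H$. Otherwise let $x$ be the first zero of that delay, set $j^+=\lfloor x\rfloor$, and use $\hat b$ slowed at $j^+$. Such a sprint is called *cut*.

A sprint solves a convex problem and needs a preview of $\lceil1/\epsilon_j\rceil$ cells. A cruise needs a preview of at most $c\log(1/\epsilon_j)$ cells, because $F$ exceeds $1+\epsilon_j$ beyond that distance.

**Proposition 3.** *The governor is well defined, $\pi\in\mathcal C$ at all times, and the desired motion is safe. For $t\ge t_0$, $s$ is a timing with $s\to\infty$, and*
$$t_0\le c\big(1+\operatorname{dist}(g(0),g_{ref}(0))+|\nu(0)|^2\big).\tag{19}$$
*The delay is at most $c$ during a cruise, and at most $r_0$ at the end of a cut sprint. Every leg other than a cruise satisfies*
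$$t(x)-t(j)\le T(j,x)+c\qquad(j\le x\le j^+).\tag{20}$$

*Proof.* For $|\nu|\ge v_0$, one has $\nu^\top\Lambda\operatorname{sat}(k\nu)\ge|\nu|/c$. For small $\eta^*$, the energy balance therefore gives $\frac d{dt}(\nu^\top M\nu)^{1/2}\le-1/c$ before $t_1$. Braking takes time at most $c|\nu(0)|$ and covers a distance at most $c|\nu(0)|^2$. This proves (19). The remainder of the approach is safe by the choice of $v_0$, and the load on $[0,1]$ is at most $1/4$.

Proceed by induction, assuming $\pi\in\mathcal C$ and $r(j)\ge0$. It will be shown that each leg has $r\ge0$ and true load at most $1-\epsilon_j$. Since $t\ge j$ on the leg, it is then safe, and Proposition 2 continues the solution through it.

*Cruise.* The left side of (16) is continuous in $y$, positive at $y=j$, and tends to $-\infty$. Hence $y$ exists. The profile $b^y$ is below one on an initial interval, at least one afterwards, and eventually equal to one. Its delay thus rises and then falls to zero. Taking the minimum with $F(j^+-s)$ only adds delay.

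Since $F\ge b_0$ and $1-F(x)\le\exp(-\kappa x)$, the delay never exceeds $r_0+c$. Moreover, $b\le1+\epsilon_j$ and $|b'|\le\kappa(1+2\epsilon_j-b)$, so
$$\ell_\pi[b]\le(1-3\epsilon_j)b+\tfrac14(1+2\epsilon_j-b)\le1-\epsilon_j.$$

*Survey and crawl.* The load is at most $3/8$, the speed is below one, and the duration is at most $b_0^{-1/2}$. The true parameter satisfies (17) by A4.

*Sprint.* The profiles satisfying (18) include $b_0$ and are uniformly Lipschitz. They form a set closed under uniform limits, by weak-* convergence of the derivatives, and under pairwise maxima. A maximizer of $\int b$ is therefore the greatest element, as in [13].

If the sprint is cut at $x$, then $x\ge t(j)\ge j+1$, so $j^+>j$. Under $\hat b$, the delay at $j^+$ is at most $x-j^+<1$. Slowing keeps the delay nonnegative, and (6) gives $r(j^+)\le r_0$.

To prove (20) for a sprint, fix $x\in(j,j^+]$ and take any profile $b^*$ on $[j,x]$ with $\ell_\pi[b^*]\le1$. Replacing it by $\max\{b^*,b_0\}$, assume $b^*\ge b_0$. The profile
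$$b_0+(1-4\epsilon_j)(b^*-b_0)$$
has true load at most $1-3\epsilon_j$. Because the cells are known, its load is at most $1-2\epsilon_j$ for every $\xi\in\mathcal C$.

Slow this profile at $j$ and at $x$, and extend it by $b_0$ up to $H$. The result satisfies (18), so it lies below $\hat b$. Allowing one more slowing for a cut, (6) gives
$$t(x)-t(j)\le\int_j^x(b^*)^{-1/2}ds+c\epsilon_j(x-j)+3r_0.$$
Since $\epsilon_j(x-j)\le2$, (20) follows.

Finally, every leg covers at least one cell, at a speed between $\sqrt{b_0}$ and $\bar v$. Junction times do not accumulate, and $s\to\infty$. ∎

Although the path may never repeat, few cells need to be surveyed. Let $Q=10(n+1)N$.

**Proposition 4.** *After its survey, $I_j$ has width at most $\epsilon(j)/(2Q)$. At most $Q\log_2(c/\epsilon(S))$ cells of index $j\le S$ are surveyed.*

*Proof.* Let $\xi,\zeta\in\Pi$ satisfy (17). Each half period lasts between $h$ and $ch$, and $\sqrt{\mu(j)}/4\le h\le\sqrt{\mu(j)}/2$. By (3) and Proposition 2, the time average of $u_\xi-u_\zeta$ over each half period has norm at most $c\mu(j)/h$.

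Fix $s\in I_j$. On the two halves of a period containing $s$, $u_\xi$ is within $ch$ of $b_0(\beta_\xi(s)\pm\alpha_\xi(s))$, and likewise for $\zeta$. Adding and subtracting the two averages gives
$$W_j(\xi,\zeta)\le c\big(h+\mu(j)/h\big)\le c\sqrt\eta\,\epsilon(j).$$
This proves the first claim for small $\eta^*$.

The functions $\alpha_\xi,\beta_\xi$ are linear in
$$\vartheta(\xi)=(\theta_\xi/\lambda_{\xi,1},\dots,\theta_\xi/\lambda_{\xi,N})\in\mathbb R^Q.$$
Hence $W_j(\xi,\zeta)=\|\vartheta(\xi)-\vartheta(\zeta)\|_j$, where $\|\cdot\|_j\le c|\cdot|$ is a seminorm given by a maximum of linear forms.

Fix a centered ball of radius at least one that contains $\vartheta(\Pi)-\vartheta(\Pi)$. Let $\mathcal K$ consist of its points $y$ with $\|y\|_i\le\epsilon(i)/(2Q)$ for all cells $I_i$ surveyed so far. This set is symmetric and convex, and it contains $\vartheta(\mathcal C)-\vartheta(\mathcal C)$.

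Before a survey of $I_j$, there are $y^*\in\mathcal K$ and a linear form $\phi$ with $|\phi|\le\|\cdot\|_j$ and $\phi(y^*)>\epsilon(j)$. With $\delta=1/(2Q)$, the two sets
$$\pm\big(\delta y^*+(1-\delta)(\mathcal K\cap\{\phi\ge0\})\big)$$
are disjoint subsets of $\mathcal K$ on which $|\phi|>\delta\epsilon(j)$. The survey removes both. Together they hold the fraction $(1-\delta)^Q\ge1/2$ of the volume of $\mathcal K$.

After all surveys of index at most $S$, the set $\mathcal K$ still contains a ball of radius $\epsilon(S)/c$. Comparing volumes proves the second claim. ∎

### D. Closed-Loop Performance

Let $\rho=\limsup_{s\to\infty}|\beta_\pi(s)|_{\mathcal U}$. This is the asymptotic fraction of the true authority that the original reference demands. It is unknown and may exceed one. The reference is *strictly feasible* if $\rho<1$.

**Theorem 1.** *There are $\eta^*,c>0$, depending only on the design data, with the following property. Take any tolerance $\epsilon$ and any $\eta\in(0,\eta^*]$, and assume A1–A4. From every initial state, every maximal solution exists for all time, $\nu,\hat\nu,u_c$ are bounded, and $\hat\pi\in\Pi^+$. With $t_0$ as in (19):*

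*(i) The error from the retimed reference satisfies $\mathcal E(t)\le c\eta\epsilon(t)^2$ for all $t\ge t_0$. If $\tau_e\in L^2$, then $\|\mathcal E\|_a\le c\|w\|_a$.*

*(ii) For every $S\ge0$,*
$$S\le t(S)\le t^*(S)+t_0+c\int_0^S\epsilon(s)\,ds+c\log\frac1{\epsilon(S)}.$$

*(iii) If $\rho<1-c\lim_{s\to\infty}\epsilon(s)$, then $s(t)=t$ for all large $t$.*

*Proof.* Existence, boundedness and (i) follow from Propositions 2 and 3.

Call a junction *late* if its delay exceeds $r_0$. Suppose that $x$ is a junction and that all junctions in $[x,S]$ are late. The legs starting at these junctions are surveys or sprints, and no sprint completed by $S$ is cut.

Each completed sprint either is followed by a survey or has length at least $1/\epsilon_j$. In the second case it contributes at least $1/2$ to $\int\epsilon$, because $1/\epsilon$ is 1-Lipschitz. Proposition 4 bounds the number of surveys. Summing (20) and using (5) gives
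$$t(S)-t(x)\le T(x,S)+c\int_x^S\epsilon+c\log\frac1{\epsilon(S)}.\tag{21}$$

*Proof of (ii).* Since $t(1)\le t_0+c$, the case $S\le1$ is immediate. If all junctions in $[1,S]$ are late, apply (21) with $x=1$.

Otherwise let $j\le S$ be the last junction that is not late, and put $x=\min\{j^+,S\}$. If the leg from $j$ is a cruise, then $t(x)\le x+c$. If it is not, then $t(x)\le j+T(j,x)+c$. In both cases, using (5) in the second,
$$t(x)+T(x,S)\le t^*(S)+c.$$
This proves (ii) if $x=S$. If $x<S$, add (21).

*Proof of (iii).* Let $m=(1-\rho)/2$. Taking the constant in (iii) large enough ensures that, for all large $s$,
$$|\beta_\pi(s)|_{\mathcal U}\le1-m,\qquad\epsilon(s)\le m/6,\qquad c\,\epsilon(s)\le m/8,$$
where $c$ is the constant in (21). Only legs in this range are considered. There the constant profile $1+m$ has true load at most one, so $T(x,S)\le(1-m/4)(S-x)$.

Suppose there are infinitely many legs. If all junctions from some point on were late, (21) would give $t(S)\le(1-m/8)S+O(\log S)$. This contradicts $t(S)\ge S$. Hence infinitely many junctions are not late.

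A cell that is not light has width at least $m-3\epsilon_j\ge m/2$, and so is unknown. At a junction that is not late, either the next cell is not light, or a cruise has just ended, or a finite cruise begins. The cell that ends a cruise is not light for that cruise, and rule 1 forbids a second cruise there. Each case therefore leads to a survey of a cell of width at least $m/2$.

There are thus infinitely many such surveys, of cells $j_1<j_2<\cdots$. Just before the $i$th, choose $y_i\in\vartheta(\mathcal C)-\vartheta(\mathcal C)$ with $\|y_i\|_{j_i}\ge m/2$. Proposition 4 gives $\|y_l\|_{j_i}\le m/4$ for $l>i$. Hence $|y_i-y_l|\ge m/c$ for all $i\ne l$, which is impossible in a bounded subset of $\mathbb R^Q$.

The number of legs is therefore finite, and the last is an infinite cruise. By (16), its delay is eventually zero. ∎

## V. Optimality Study

The benchmark $t^*$ was defined through exact motion along the path. The next result shows that allowing a vanishing error gains nothing to first order.

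**Proposition 5.** *Assume A1, A2 and $\tau_e=0$. Suppose that some measurable input with $|u|_{\mathcal U}\le1$ achieves $\mathcal E\to0$ along a timing with $s\to\infty$. Then*
$$\liminf_{S\to\infty}t(S)/t^*(S)\ge1.$$
*If $s(t)=t$ for all large $t$, then $\rho\le1$.*

*Proof.* Fix $h\in(0,1]$ and let $\bar s(t)=h^{-1}\int_{t-h}^ts$. This is a timing, and it reaches any large $S$ by time $t(S)+h$.

Since $\alpha_\pi,\beta_\pi$ are Lipschitz and $\dot s,\ddot s$ are bounded, the input needed for $\bar s$ at time $t$ is within $ch$ of the average of $u_\pi$ over $[t-h,t]$. By (3), that average differs from the average of $u$ by a vanishing amount. The profile of $\bar s$ thus has load at most $1+ch$ beyond some $x_0$. If $s(t)=t$ eventually, this gives $\rho\le1+ch$.

In general, dividing the profile by $1+ch$ gives
$$x+T(x,S)\le(1+ch)(t(S)+h)\qquad(x_0\le x\le S).$$
For $x<x_0$, use the profile $b_0$ up to $x_0$, followed by a profile slowed at $x_0$. This shows $T(x,S)\le x_0b_0^{-1/2}+T(x_0,S)+r_0$. Hence $t^*(S)\le(1+ch)t(S)+O(1)$ for fixed $h$. Let $S\to\infty$ and then $h\to0$. ∎

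Two choices of tolerance can now be compared with this limit.

**Constant tolerance.** All gains are constant, finitely many cells are surveyed, and persistent perturbations of size $\eta\epsilon^2$ are allowed. Since $S\le t^*(S)$,
$$t(S)\le(1+c\epsilon)\,t^*(S)+t_0+c\log(1/\epsilon).$$
The error tends to zero in the absence of perturbations. The original timing is recovered if $\rho<1-c\epsilon$.

**Vanishing tolerance.** Take $\epsilon(t)=1/(16+t)$, with no perturbations or with perturbations decaying as A4 requires. Then
$$\mathcal E(t)=O(t^{-2}),\qquad t(S)\le t^*(S)+t_0+c\log(16+S).$$
By Proposition 5, the coefficient of $t^*$ cannot be lowered. The same controller tracks every reference with $\rho<1$ with eventually zero delay, while no admissible input does so for the unperturbed system when $\rho>1$. In this case the adaptation gain grows like $t^4$, although the feedback gains, estimates and commands remain bounded.

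## VI. Conclusions

The conditional tracking guarantee of [2] has been extended to a global one under saturation, for references that need not be feasible. A convex correction of the natural update law lets the controller use nearly all of the unknown authority. A governor learns that authority by modulating the speed on logarithmically many cells of the path, and keeps the delay close to the least possible.

The analysis assumes constant parameters in a known set, exact state measurements, preview, small perturbations, and exact solution of the governor's subproblems. The constants are conservative, and no simulation is reported. On-off thruster modulation and reaction-wheel momentum limits are not covered. Exact recovery of the timing at $\rho=1$ and the necessity of the logarithmic term are left open.
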